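# Where credible intervals cover in the fixed design model with Brownian motion prior

Claude

*Autonomous unpublished manuscript*

*Keywords:* Bayesian inference; Nonparametric regression; Credible sets; Brownian motion prior; Hausdorff dimension

**Abstract.** Credible intervals based on a scaled Brownian motion prior can have coverage tending to zero at a given point if the regression function is too rough. We ask at how many points a single function can cause this. The design is equispaced and the scale factors are of order $n^\beta$ with $-3/5<\beta<1$, which gives the prior smoothness $\xi=(1-\beta)/(2+2\beta)$. For every Hölder exponent $\alpha\in(0,1]$ below $\xi$ there is a function for which the coverage tends to zero at almost every point, but no continuous function achieves this at every point. If moreover $\alpha>(1-\beta)/4$, the smallest possible Hausdorff dimension of the set of remaining points is exactly $(1+\alpha)/(1+\xi)$. For one-sided credible bounds this last restriction is not needed. The smallest dimension is then the minimum of $(1+\alpha)/(1+\xi)$ and a Diophantine term $8\alpha/(1-\beta)$.

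## 1. Introduction and main result

Suppose that we observe
$$Y_i=f(x_i)+Z_i,\qquad x_i=i/n_+,\quad i\in\{1,\dots,n\},\tag{1.1}$$
where $n_+=n+1/2$ and the $Z_i$ are independent standard normal variables. The prior on $f$ is a centred Gaussian process $W$ with covariance $c_n(s\wedge t)$, where $c_n=n_+^\beta$ and $\beta\in(-1,1)$. The posterior distribution of $f(x)$ is normal, with mean $\hat f_n(x)$ and variance $\sigma_n^2(x)$. Fix $\eta\in(0,1)$ and let $\zeta$ satisfy $P(|Z_1|<\zeta)=\eta$. The credible interval of level $\eta$ has endpoints
$$C_n^\pm(x)=\hat f_n(x)\pm\zeta\sigma_n(x),$$
and its coverage in the model (1.1) is
$$\pi_n(x)=P_f\big(C_n^-(x)<f(x)<C_n^+(x)\big).$$
Put
$$\xi=\frac{1-\beta}{2(1+\beta)},\qquad p_\eta=P(|U|<\zeta)>\eta,\quad\text{where }U\sim\mathcal N(0,1/2).$$

Sniekers and van der Vaart (2015a) determined the behaviour of $\pi_n(x)$ at a fixed point for $f$ in the Hölder space $C^\alpha[0,1]$. If $\alpha>\xi$, then $\pi_n(x)\to p_\eta$. If $\alpha=\xi$, every limit in $(0,p_\eta]$ occurs for some $f$. If $\alpha<\xi$, the limit is zero for some $f$. In the last two statements $x$ is chosen first and $f$ afterwards. In practice there is one function, and intervals are drawn at all points. This raises the question of how large the set of bad points of a single function can be.

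Travis and Ray (2023) extended the three cases to variational posteriors, again with $x$ fixed before $f$. Pointwise coverage for other priors is studied in Yoo and Ghosal (2016) and Yang et al. (2017). Coverage averaged over $x$ goes back to Wahba (1983) and Nychka (1988). Sniekers and van der Vaart (2015b) prove that enlarged intervals with a data-driven scale cover at most of the design points, under an extrapolation condition on $f$. To our knowledge, the set of points at which the coverage of one function tends to zero has not been studied.

The closest results in real analysis concern the quotients $(f(x+h)-f(x))/h^\alpha$ of a function $f\in C^\alpha$ (Llorente and Nicolau, 2013; Mozolyako and Nicolau, 2019). The latter authors show that these quotients can stay above a positive constant only on a set of dimension less than one. This is an analogue of the case $\alpha=\xi$ below. Our main concern is $\alpha<\xi$, where the normalization is smaller than the Hölder bound and the answer is different.

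We shall see that $\limsup_n\pi_n(x)\le p_\eta$ for every continuous $f$. Define
$$G_f=\{x\in(0,1):\limsup_{n\to\infty}\pi_n(x)=p_\eta\}.$$
At these points the interval has its full coverage along a sequence of sample sizes, which may depend on $x$. We write $\dim$ for Hausdorff dimension. Intervals are always of positive length.

**Theorem 1.1.** *Let $-3/5<\beta<1$ and $0<\alpha\le1$, and define $d:=\dfrac{1+\alpha}{1+\xi}$.*

- *If $\alpha=\xi$, then $G_f$ has Lebesgue measure one for every $f\in C^\alpha[0,1]$. Moreover, for each $p<p_\eta$ the set $\{x:\limsup_n\pi_n(x)\le p\}$ has dimension less than one.*
- *If $\alpha<\xi$, there exists $f\in C^\alpha[0,1]$ such that $\pi_n(x)\to0$ for all $x$ outside a set of dimension at most $d<1$.*
- *If $(1-\beta)/4<\alpha<\xi$, then $\dim(G_f\cap I)\ge d$ for every $f\in C^\alpha[0,1]$ and every interval $I\subset[0,1]$.*

Thus the two negative cases of Sniekers and van der Vaart (2015a) are of a different nature. At the critical smoothness a limit below $p_\eta$ is confined to a null set. Below the critical smoothness one function can make the coverage vanish almost everywhere.

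The third case limits this failure, and by the second case the limit is sharp. For standard Brownian motion ($\beta=0$) and $1/4<\alpha<1/2$, the smallest possible dimension of the set where the coverage does not tend to zero is $2(1+\alpha)/3$.

The condition $\alpha>(1-\beta)/4$ says that the variation of $f$ between neighbouring design points is negligible relative to $\sigma_n(x)$. For rougher functions the arithmetic of the design matters. We can describe this completely if the two endpoints are treated as separate credible bounds. Let $S_f$ be the set of $x\in(0,1)$ for which
$$\limsup_nP_f\big(f(x)>C_n^-(x)\big)\ge\frac{1+p_\eta}2\quad\text{and}\quad\limsup_nP_f\big(f(x)<C_n^+(x)\big)\ge\frac{1+p_\eta}2.$$
The right side is the limiting coverage of either bound when $\alpha>\xi$.

**Theorem 1.2.** *Let $-3/5<\beta<1$, $0<\alpha\le 1$ and $\alpha<\xi$, and define*
$$d_*:=\min\Big\{\frac{1+\alpha}{1+\xi},\ \frac{8\alpha}{1-\beta}\Big\}.$$

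- *For every $f\in C^\alpha[0,1]$ and every interval $I\subset[0,1]$ we have $\dim(S_f\cap I)\ge d_*$.*
- *There exists $f\in C^\alpha[0,1]$ such that $P_f(f(x)>C_n^-(x))\to0$, and hence $\pi_n(x)\to0$, for all $x$ outside a set of dimension $d_*$.*

For $\beta=0$ the minimum switches at $\alpha=1/11$. The second term is the dimension of a set of numbers that are well approximable by rationals, as in Jarník (1929) and Besicovitch (1934). In particular, the third case of Theorem 1.1 is false for small $\alpha$.

We do not determine the smallest dimension of the two-sided set $G_f$ for $\alpha\le(1-\beta)/4$. It is at most $d_*$, and the following lower bound shows that it is of order $\alpha$ as $\alpha\downarrow0$.

**Proposition 1.3.** *Let $-3/5<\beta<1$. For every continuous $f$ the set $G_f$ is a dense $G_\delta$ subset of $(0,1)$. If $f\in C^\alpha[0,1]$ with $0<\alpha\le1$ and $\alpha<\xi$, then for every interval $I\subset[0,1]$*
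$$\dim(G_f\cap I)\ge\frac{\alpha(2-\xi)}{\xi(2-\alpha)}.$$

The condition $\beta>-3/5$ is equivalent to $\xi<2$ and cannot be dropped (Remark 2.5).

Section 2 reduces the problem to the bias of a local average. Section 3 constructs the functions that fail almost everywhere. Section 4 contains elementary lower bounds and Section 5 the sharp one. The results are combined in Section 6. We write $A\lesssim B$ if $A$ is at most a constant times $B$, and $|I|$ for the length of an interval.

## 2. The posterior mean as a local average

Put $h_n=n^{-(1+\beta)/2}$, so that
$$h_n^\xi=n^{-(1-\beta)/4},\qquad \frac1{nh_n}=h_n^{2\xi}.\tag{2.1}$$
Let $\Delta=1/n_+$ and $x_i=i\Delta$ for all $i\in\mathbb Z$. Define $\theta>0$ by $2\sinh(\theta/2)=\sqrt{c_n\Delta}$, and let $\tau=\tanh(\theta/2)$. Then $2\tau\sim\theta\sim h_n^{2\xi}$ and $\Delta/\theta=h_n+O(1/n)$.

Let $X_1,X_2$ be independent standard exponential variables and $X=X_1-X_2$. For $x=(k+u)\Delta$ with $k\in\mathbb Z$ and $0\le u<1$, let $\chi$ be an independent Bernoulli variable with mean $u$, and set
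$$T_{n,x}=\Delta\big(k+\chi+\lfloor X_1/\theta\rfloor-\lfloor X_2/\theta\rfloor\big).$$

**Lemma 2.1.** *For all large $n$, uniformly in $x\in\mathbb R$ and $i\in\mathbb Z$,*
$$\mathrm ET_{n,x}=x,\qquad |T_{n,x}-x-h_nX|\lesssim\frac{1+|X|}n,\qquad \mathrm E(T_{n,x}-x)^2\le C_1h_n^2,\tag{2.2}$$
$$\frac{e^{-2|x_i-x|/h_n}}{nh_n}\lesssim P(T_{n,x}=x_i)\lesssim\frac{e^{-|x_i-x|/(2h_n)}}{nh_n}.\tag{2.3}$$

*Proof.* The mean is clear, and $|T_{n,x}-x-(\Delta/\theta)X|\le2\Delta$. This gives (2.2). The variables $\lfloor X_j/\theta\rfloor$ are geometric, so
$$P(T_{n,x}=x_i)=(1-u)\tau e^{-\theta|i-k|}+u\tau e^{-\theta|i-k-1|}.\tag{2.4}$$
This is within a factor $e^{\pm\theta}$ of $\tau e^{-\theta|x_i-x|/\Delta}$, which gives (2.3). ∎

Extend $f$ to a bounded continuous function on $\mathbb R$. For $f\in C^\alpha[0,1]$ we use an extension with $|f(s)-f(t)|\le L|s-t|^\alpha$ on $\mathbb R$, where $L>0$. Define
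$$B_n(x)=\mathrm Ef(T_{n,x})-f(x),\qquad \rho_n(x)=B_n(x)/h_n^\xi.$$
The next lemma is essentially contained in Sniekers and van der Vaart (2015a). We derive it in the form that we need.

**Lemma 2.2.** *For fixed $x\in(0,1)$, the variable $(\hat f_n(x)-f(x))/\sigma_n(x)$ is normal under $P_f$, with variance tending to $1/2$ and mean $(\sqrt2+o(1))\rho_n(x)+o(1)$.*

*Proof.* Let $\Sigma$ be the posterior covariance matrix of $(W_{x_1},\dots,W_{x_n})$. The posterior mean of this vector is $\Sigma Y$. The prior precision matrix is $(c_n\Delta)^{-1}$ times a second difference matrix, so the $k$th column $v$ of $\Sigma$ solves
$$-v_{i+1}+2\cosh(\theta)v_i-v_{i-1}=4\sinh^2(\theta/2)1_{i=k},\qquad v_0=0,\quad v_{n+1}=v_n.$$
The solution is
$$\Sigma_{ik}=2\tau\,\frac{\sinh(\theta(i\wedge k))\cosh(\theta(n_+-i\vee k))}{\cosh(\theta n_+)}=\tau e^{-\theta|i-k|}+O\big(\tau e^{-\theta(i+k)}+\tau e^{-\theta(2n_+-i-k)}\big).$$

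For $x=(k+u)\Delta$, the variable $W_x$ equals $(1-u)W_{x_k}+uW_{x_{k+1}}$ plus a variable that is independent of the values at the design points and has variance $c_n\Delta u(1-u)=O(\theta^2)$. Hence $\sigma_n^2(x)\sim\tau\sim h_n^{2\xi}/2$, and $\hat f_n(x)=\sum_ia_iY_i$ with $a_i=(1-u)\Sigma_{ik}+u\Sigma_{i,k+1}$.

Set $a_i=0$ for $i\notin\{1,\dots,n\}$. By (2.4),
$$\sum_{i\in\mathbb Z}|a_i-P(T_{n,x}=x_i)|=O(e^{-\delta/h_n})$$
for some $\delta=\delta(x)>0$. The bias of $\hat f_n(x)$ is therefore $B_n(x)+o(h_n^\xi)$. Its variance is $\sum_ia_i^2\sim\tau^2\coth\theta\sim h_n^{2\xi}/4$. ∎

The function $\Psi(v)=P(|U+\sqrt2v|<\zeta)$ decreases strictly from $p_\eta$ to $0$ on $[0,\infty]$. Passing to subsequences along which $\rho_n(x)$ converges in $[-\infty,\infty]$, we obtain the following.

**Corollary 2.3.** *For $x\in(0,1)$ we have $\limsup_n\pi_n(x)=\Psi(\liminf_n|\rho_n(x)|)$. Furthermore,*
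$$G_f=\{x\in(0,1):\liminf_n|\rho_n(x)|=0\},\qquad S_f=\{x\in(0,1):\liminf_n\rho_n(x)\le0\le\limsup_n\rho_n(x)\}.$$
*If $\rho_n(x)\to+\infty$, then $P_f(f(x)>C_n^-(x))\to0$.*

**Lemma 2.4.** *The function $B_n$ is continuous. If $f\in C^\alpha[0,1]$, then $|B_n(x)-B_n(y)|\le4L|x-y|^\alpha$. If in addition $\alpha>(1-\beta)/4$, then $G_f=S_f$.*

*Proof.* The map $x\mapsto\mathrm Ef(T_{n,x})$ interpolates its values on $\Delta\mathbb Z$ linearly, so it is continuous. For $f\in C^\alpha[0,1]$ it has Hölder constant at most $L$ on $\Delta\mathbb Z$, and hence on each cell. Its Hölder constant on $\mathbb R$ is thus at most $3L$.

Construct $T_{n,x}$ and $T_{n+1,x}$ from the same $X_1,X_2$. By (2.2) they differ by at most a constant times $(1+|X|)/n$, so $|B_{n+1}(x)-B_n(x)|\lesssim n^{-\alpha}$. For $\alpha>(1-\beta)/4$ this is $o(h_n^\xi)$. If $\liminf_n|\rho_n(x)|>0$, then $B_n(x)$ is therefore eventually of one sign, and $x\notin S_f$. The inclusion $G_f\subset S_f$ is obvious. ∎

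**Remark 2.5.** For $f(t)=t^2$ on $[0,1]$, Lemma 2.1 gives $B_n(x)\sim2h_n^2$ for $x\in(0,1)$. Hence $G_f$ is empty if $\beta\le-3/5$.

## 3. Failure at almost every point

We use sums of narrow positive spikes, as in the lacunary series of Jaffard (2000). Almost every point lies under only finitely many spikes. The remaining spikes raise the local average without raising the value of the function.

**Proposition 3.1.** *Let $0<\alpha\le1$ and $\alpha<\xi$. There exists $f\in C^\alpha[0,1]$ such that $\rho_n(x)\to+\infty$ for all $x\in(0,1)$ outside a set of dimension at most $d_*$.*

*Proof.* For finite sets $D_k\subset[0,1]$ and positive numbers $w_k\to0$, define on $\mathbb R$
$$f=\sum_{k\ge1}f_k,\qquad f_k(t)=k^{-2}w_k^{\alpha-1}\big(w_k-\operatorname{dist}(t,D_k)\big)_+.$$
We have
$$|f_k(s)-f_k(t)|\le k^{-2}w_k^{\alpha-1}\min(|s-t|,w_k)\le k^{-2}|s-t|^\alpha,$$
so $f$ is bounded and Hölder continuous of order $\alpha$.

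Let $E$ consist of the points at which infinitely many $f_k$ are positive, together with the countably many break points of the piecewise linear functions $f_k$. Covering $\{f_k>0\}$ by $\#D_k$ intervals of length $2w_k$ shows that
$$\dim E\le s\quad\text{whenever}\quad\sum_k\#D_k\,w_k^s<\infty.\tag{3.1}$$

Fix $x\in(0,1)\setminus E$ and choose $K$ such that $f_k(x)=0$ for $k>K$. The function $\sum_{k\le K}f_k$ is affine near $x$. Since $T_{n,x}$ has mean $x$ and exponential tails at scale $h_n$, this function contributes $o(h_n^\xi)$ to $B_n(x)$. All other terms contribute nonnegative amounts. Hence, uniformly in $k>K$,
$$B_n(x)\ge\mathrm Ef_k(T_{n,x})-o(h_n^\xi).\tag{3.2}$$
We make two choices of $D_k$ and $w_k$, one for each term in $d_*$.

*First choice.* Let $D_k=2^{-k}\mathbb Z\cap[0,1]$ and $w_k^{1+\alpha}=k^32^{-k(1+\xi)}$. By (3.1), $\dim E\le(1+\alpha)/(1+\xi)$.

Given $n$, take $k$ with $2^{-k}\le h_n<2^{1-k}$. Then $w_k/h_n\to0$ because $\alpha<\xi$, and $nw_k\to\infty$ because $1/n=h_n^{1+2\xi}$. Some point of $D_k$ lies within $h_n$ of $x$. For large $n$, at least $nw_k/2$ points $x_i$ lie within $w_k/2$ of it, and $f_k\ge k^{-2}w_k^\alpha/2$ at each of them. By (2.3),
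$$\mathrm Ef_k(T_{n,x})\gtrsim nw_k\cdot\frac1{nh_n}\cdot k^{-2}w_k^\alpha\gtrsim kh_n^\xi.$$

*Second choice.* Let $D_k=\{i/n_+:1\le i\le n,\ 2^k\le n<2^{k+1}\}$ and $w_k^\alpha=k^32^{-k(1-\beta)/4}$. Since $\#D_k\le4^{k+1}$, (3.1) gives $\dim E\le8\alpha/(1-\beta)$.

If $2^k\le n<2^{k+1}$, then $f_k(x_i)=k^{-2}w_k^\alpha\ge kh_n^\xi$ for $1\le i\le n$. The variable $T_{n,x}$ is one of these points with probability tending to one, so again $\mathrm Ef_k(T_{n,x})\gtrsim kh_n^\xi$.

In both cases $k\to\infty$ with $n$, and (3.2) gives $\rho_n(x)\to+\infty$. ∎

## 4. Elementary lower bounds

From now on $\xi<2$. The bias cannot be large and positive at a point where a parabola touches $f$ from above.

**Lemma 4.1.** *Suppose that $|f(y)-f(z)|<\kappa(y-z)^2$ whenever $|y-z|>\ell$. For every $n$ for which (2.2) holds, there exists $y\in[z-\ell,z+\ell]$ with $|B_n(y)|\le C_1\kappa h_n^2$.*

*Proof.* The function $f(t)-\kappa(t-z)^2$ attains its maximum over $\mathbb R$ at some $y_1\in[z-\ell,z+\ell]$. Then
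$$f(t)-f(y_1)\le\kappa(t-z)^2-\kappa(y_1-z)^2\qquad\text{for all }t.$$
Substituting $t=T_{n,y_1}$ and taking expectations gives $B_n(y_1)\le C_1\kappa h_n^2$. The same argument for $-f$ gives a point $y_2$ of the interval with $B_n(y_2)\ge-C_1\kappa h_n^2$. The claim follows by continuity of $B_n$. ∎

**Corollary 4.2.** *Let $f\in C^\alpha[0,1]$ and $\epsilon>0$, and put*
$$\ell_n=\big(2C_1Lh_n^{2-\xi}/\epsilon\big)^{1/(2-\alpha)},\qquad w_n=\big(\epsilon h_n^\xi/(8L)\big)^{1/\alpha}.$$
*For large $n$, every closed interval of length $2\ell_n$ contains a closed interval of length $w_n\wedge\ell_n$ on which $|\rho_n|\le\epsilon$.*

*Proof.* Lemma 4.1 with $\kappa=L\ell_n^{\alpha-2}$ gives a point $y$ of the interval with $|\rho_n(y)|\le\epsilon/2$. By Lemma 2.4, $|\rho_n|\le\epsilon$ within distance $w_n$ of $y$. ∎

To pass from single sample sizes to infinitely many, we use a version of the large intersection principle of Falconer (1994). Let $\mathcal H^s_\infty(K)$ be the infimum of $\sum_j|J_j|^s$ over countable covers of $K$ by open intervals. Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a compact $K\subset\mathbb R$ with $\mathcal H^s_\infty(K)>0$ carries a probability measure $\nu$ with $\nu(J)\le C|J|^s/\mathcal H^s_\infty(K)$ for all intervals $J$. Here $C$ does not depend on $K$.

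Call an open set $V$ *$s$-large* if there is $\gamma>0$ such that, for every compact interval $I\subset[0,1]$, some compact $K\subset V\cap I$ satisfies $\mathcal H^s_\infty(K)\ge\gamma|I|$.

**Lemma 4.3.** *If $0<s<1$ and $V_1,V_2,\dots$ are $s$-large, then $\dim(I\cap\bigcap_jV_j)\ge s$ for every interval $I\subset[0,1]$.*

*Proof.* Fix $0<t<s$. Let $\mu_0$ be the uniform distribution on a dyadic interval $I_*$ whose closure lies in $I$, and put $C_0=|I_*|^{-t}$. We construct probability measures $\mu_j$, each a finite mixture of uniform distributions on dyadic intervals, such that
$$\operatorname{supp}\mu_j\subset V_j\cap\operatorname{supp}\mu_{j-1},\qquad \mu_j(J)\le C_0|J|^t\quad\text{for all dyadic }J.$$
The second condition holds for $\mu_0$.

Suppose that $\mu_{j-1}$ has density at most $M$, and let $\gamma_j$ be the constant of $V_j$. Take a dyadic length $\delta$ so small that this density is constant on dyadic intervals of length $\delta$, and that $MC\delta^{s-t}/\gamma_j\le C_0$.

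For each such interval $D$ of positive mass, Frostman's lemma gives an atomless probability measure $\nu_D$ on a compact subset of $V_j\cap\bar D$, with $\nu_D(J)\le C|J|^s/(\gamma_j\delta)$. Spread its mass uniformly within each dyadic interval of a much smaller length. The support stays in $V_j\cap\bar D$ because $V_j$ is open. The bound persists for dyadic $J$ because $s<1$.

Put $\mu_j=\sum_D\mu_{j-1}(D)\nu_D$. For dyadic $J$ with $|J|\ge\delta$ we have $\mu_j(J)=\mu_{j-1}(J)$. For shorter dyadic $J$ we have $\mu_j(J)\le MC|J|^s/\gamma_j\le C_0|J|^t$. This completes the construction.

A weak limit point $\mu$ of $(\mu_j)$ is carried by $I\cap\bigcap_jV_j$ and satisfies $\mu(J)\lesssim|J|^t$ for all intervals $J$. The dimension of this set is therefore at least $t$. Let $t\uparrow s$. ∎

## 5. The sharp lower bound

In this section $f\in C^\alpha[0,1]$, $\alpha<\xi<2$ and $0<s<d_*$. In particular $s<1$. We show that the points at which $\rho_n\le\epsilon$ for some large $n$ cannot be hidden in a sparse family of intervals.

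The argument slides parabolas onto the graph of $f$ outside these intervals and estimates the set of contact points. This idea comes from the Alexandrov–Bakelman–Pucci method, in the forms used by Savin (2007) and Caffarelli and Silvestre (2009).

We first average over sample sizes. Let $r_k=h_{2^k}$, and let $Q_{k,x}$ be the average of the laws of $T_{n,x}$ over $2^k\le n<2^{k+1}$. For these $n$ we have $r_k/2<r_{k+1}<h_n\le r_k$. By (2.2), for large $k$ and all $x$, the measure $Q_{k,x}$ has mean $x$ and variance at most $C_1r_k^2$. Also by (2.2), there is a constant $b>0$ such that
$$Q_{k,x}\big([x+2r_k,\infty)\big)\ge b,\qquad Q_{k,x}\big((-\infty,x-2r_k]\big)\ge b.\tag{5.1}$$

Consider a finite family of disjoint open intervals of length at most one, called *holes*. Let $F$ be the complement of their union in $\mathbb R$. It contains their endpoints. Let $\Lambda(y)$ be the length of the hole containing $y$, with $\Lambda=0$ on $F$. Define the measure
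$$\lambda=\sum_{J=(u,v)}|J|^s(\delta_u+\delta_v),$$
where the sum is over the holes. We call a point $x\in F$ *$k$-sparse* if $\lambda([x-t,x+t])\le t$ for all $t\ge r_k$.

**Lemma 5.1.** *There are numbers $\omega_k\to0$, depending only on $\alpha,\beta,s$, such that for large $k$, every family of holes and every $k$-sparse point $x$,*
$$\int\Lambda^\alpha\,dQ_{k,x}\le\omega_kr_k^\xi,\qquad\int\Lambda^2\,dQ_{k,x}\le(1+C_1)r_k^2.$$

*Proof.* Write $m=2^k$ and $r=r_k$. Let $t\ge r$ and $A=[x-t,x+t]$. Since $x\in F$, every hole that meets $A$ has an endpoint in $A$. Therefore
$$\sum_{J\cap A\ne\emptyset}|J|^s\le t.\tag{5.2}$$
In particular $\Lambda(y)\le\Lambda(y)^s\le\max(r,|y-x|)$ for all $y$. This gives the second inequality.

For the first, let $N(y)$ be the number of $n\in[m,2m)$ for which $y\in\mathbb Z/n_+$. By (2.3),
$$Q_{k,x}(\{y\})\lesssim\frac{N(y)}{m^2r}\,e^{-|y-x|/(2r)}.\tag{5.3}$$
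If $y=2i/(2n+1)$ has reduced denominator $q$, then $q$ divides $2n+1<4m$. Hence $q<4m$ and $N(y)\le4m/q$.

For $R\in\{1,2,4,\dots,4m\}$, let $\mathcal F_R$ be the set of rationals with reduced denominator in $(R/2,R]$. Distinct points of $\mathcal F_R$ are at least $R^{-2}$ apart. A hole $J$ thus contains at most $R^2|J|+1$ of them, and at most $2tR^2+1$ holes contain a point of $\mathcal F_R\cap A$.

Since $s<8\alpha/(1-\beta)$, we can fix $a$ with
$$(1-\beta)/8<a<\min(1/2,\alpha/s).$$
Then $|J|^\alpha\le|J|^{as}$ for every hole. By (5.2) and Hölder's inequality,
$$\begin{aligned}\sum_{y\in\mathcal F_R\cap A}\Lambda(y)^\alpha&\le R^2\sum_{J\cap A\neq\emptyset}|J|^{1+\alpha}+\sum_{J\cap\mathcal F_R\cap A\ne\emptyset}|J|^{as}\\&\le R^2t^{(1+\alpha)/s}+t^a(2tR^2+1)^{1-a}\\&\le R^2t^{(1+\alpha)/s}+2tR^{2-2a}+t^a.\end{aligned}$$
On $\mathcal F_R$ we have $N\le8m/R$. Summing over $R$ and using $a<1/2$, we find
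$$\sum_{|y-x|\le t}N(y)\Lambda(y)^\alpha\lesssim m^2t^{(1+\alpha)/s}+tm^{2-2a}+mt^a.$$

Apply this with $t=jr$ for $j=1,2,\dots$, and sum with weights $e^{-(j-1)/2}$. By (5.3) and the identity $1/(mr)=r^{2\xi}$,
$$\int\Lambda^\alpha\,dQ_{k,x}\lesssim r^{(1+\alpha)/s-1}+m^{-2a}+r^{a+2\xi}.$$
The first term is $o(r^\xi)$ because $s<(1+\alpha)/(1+\xi)$. The second is $o(r^\xi)$ because $r^\xi=m^{-(1-\beta)/4}$ and $a>(1-\beta)/8$. The third is clearly $o(r^\xi)$. ∎

**Proposition 5.2.** *For all $\epsilon>0$ and $n_0\in\mathbb N$, the open set $\bigcup_{n\ge n_0}\{x:\rho_n(x)<2\epsilon\}$ is $s$-large.*

*Proof.* Choose $k_0$ such that $2^{k_0}\ge n_0$, such that the preceding estimates hold for $k\ge k_0$, and such that
$$L\omega_kr_k^\xi\le\tfrac\epsilon2r_{k+1}^\xi\qquad(k\ge k_0).\tag{5.4}$$
Put
$$C_2=1+2C_1,\qquad C_3=\frac{C_2}{2b},\qquad\gamma=\min\Big\{\frac1{12},\frac{r_{k_0}}2,\frac1{48C_3}\Big\}.$$

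Let $I\subset[0,1]$ be a compact interval with middle third $I_0$, and put $\kappa=32(\|f\|_\infty+1)/|I|^2$. Since $\xi<2$, there is $k_1>k_0$ with
$$C_2\kappa r_{k_1}^2<\tfrac\epsilon2r_{k_1+1}^\xi.\tag{5.5}$$
The set
$$K=\{x\in I:\rho_n(x)\le\epsilon\text{ for some }2^{k_0}\le n<2^{k_1+1}\}$$
is compact. As $\gamma$ does not depend on $I$, it suffices to show that $\mathcal H^s_\infty(K)\ge\gamma|I|$.

Suppose not. Then $K$ is covered by finitely many open intervals with $\sum|J|^s<\gamma|I|$. Merging overlapping intervals does not increase this sum, so we may take them to be disjoint. We use them as holes. Then $\lambda(\mathbb R)<2\gamma|I|$, and the holes have total length less than $|I|/12$. Points of $F\cap I$ are not in $K$, so
$$\int f\,dQ_{k,x}-f(x)>\epsilon r_{k+1}^\xi\qquad(x\in F\cap I,\ k_0\le k\le k_1).\tag{5.6}$$

*Step 1: touching parabolas.* For $z\in I_0$, let $y_z$ maximize $f(y)-\kappa(y-z)^2$ over $y\in F$. Some point of $F$ lies within $|I|/12$ of $z$, so
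$$(y_z-z)^2\le2\|f\|_\infty/\kappa+|I|^2/144<|I|^2/9.$$
Thus $y_z\in F\cap I$. The parabola
$$\varphi_z(y)=f(y_z)+\kappa(y-z)^2-\kappa(y_z-z)^2$$
lies above $f$ on $F$ and equals $f$ at $y_z$.

On a hole $J$, the function $f$ exceeds its chord by at most $L|J|^\alpha$. This chord lies below the chord of $\varphi_z$, which exceeds $\varphi_z$ by at most $\kappa|J|^2$. Hence $f\le\varphi_z+L\Lambda^\alpha+\kappa\Lambda^2$ on $\mathbb R$. Using this for two points $z,z'\in I_0$ gives
$$f\le\varphi_z-(\varphi_z-\varphi_{z'})_++L\Lambda^\alpha+\kappa\Lambda^2.$$

Suppose that $y_z$ is $k$-sparse for some $k\in[k_0,k_1]$, and integrate this inequality with respect to $Q_{k,y_z}$. We have $\int\varphi_z\,dQ_{k,y_z}\le f(y_z)+C_1\kappa r_k^2$. Lemma 5.1, (5.4) and (5.6) then yield
$$\tfrac\epsilon2r_{k+1}^\xi+\int(\varphi_z-\varphi_{z'})_+\,dQ_{k,y_z}<C_2\kappa r_k^2\qquad\text{for all }z'\in I_0.\tag{5.7}$$

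*Step 2: a scale for each contact point.* By (5.5) and (5.7), no $y_z$ is $k_1$-sparse. Every $y_z$ is $k_0$-sparse, because $\lambda(\mathbb R)<r_{k_0}$. So there is $k=k(z)\in[k_0,k_1)$ such that $y_z$ is $k$-sparse but not $(k+1)$-sparse.

Put $r(z)=r_{k(z)}$ and $A_z=[y_z-r(z),y_z+r(z)]$. For some $t\in[r_{k+1},r_k)$ we have $\lambda([y_z-t,y_z+t])>t$. Consequently
$$\lambda(A_z)>r(z)/2.\tag{5.8}$$

*Step 3: nearby contact points come from nearby parabolas.* Let $z'\in I_0$ satisfy $y_{z'}\in A_z$. The function $\varphi_z-\varphi_{z'}$ is affine with slope $2\kappa(z'-z)$. It is nonpositive at $y_z$ and nonnegative at $y_{z'}$, so it vanishes somewhere in $A_z$. It is therefore at least $2\kappa|z-z'|r(z)$ on one of the two half-lines in (5.1), taken with $x=y_z$ and $k=k(z)$. By (5.7), $2b\kappa|z-z'|r(z)\le C_2\kappa r(z)^2$. That is,
$$y_{z'}\in A_z\quad\Longrightarrow\quad|z-z'|\le C_3r(z).\tag{5.9}$$

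*Step 4: covering.* Choose $z_1,z_2,\dots$ successively, each time taking a $z$ with maximal $r(z)$ among those for which $y_z$ is not in an earlier interval $A_{z_j}$. The centres are more than $r_{k_1}$ apart, so the process stops. The selected intervals then cover all points $y_z$.

No selected interval contains the centre of another. Hence no point belongs to three of them: two of the three centres would lie on the same side of that point, and the nearer centre would belong to the interval of the farther one.

By (5.9), the intervals with centres $z_j$ and radii $C_3r(z_j)$ cover $I_0$. Together with (5.8) this gives
$$\frac{|I|}3\le2C_3\sum_jr(z_j)\le4C_3\sum_j\lambda(A_{z_j})\le8C_3\lambda(\mathbb R)<16C_3\gamma|I|\le\frac{|I|}3,$$
a contradiction. ∎

## 6. Proofs of the main results

*Proof of Theorem 1.2.* Let $0<s<d_*$. Proposition 5.2, applied to $f$ and $-f$, shows that the sets
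$$V_j^\pm=\bigcup_{n\ge j}\{x:\pm\rho_n(x)<2/j\},\qquad j\in\mathbb N,$$
are $s$-large. By Corollary 2.3, the points of $(0,1)$ that belong to all of them form the set $S_f$. Lemma 4.3 gives $\dim(S_f\cap I)\ge s$, and we let $s\uparrow d_*$.

The second assertion follows from Proposition 3.1 and Corollary 2.3. The exceptional set contains $S_f$, so its dimension is exactly $d_*$. ∎

*Proof of Theorem 1.1.* The second case follows from Theorem 1.2, since $d_*\le d$. In the third case $8\alpha/(1-\beta)>2$, so $d_*=d$. Moreover $G_f=S_f$ by Lemma 2.4, and Theorem 1.2 applies again.

Let $\alpha=\xi$ and $\epsilon>0$, and put $F_j=\{x\in[0,1]:|\rho_n(x)|>\epsilon\text{ for all }n\ge j\}$. In Corollary 4.2 both $\ell_n$ and $w_n$ are now constant multiples of $h_n$. Given a short interval $J$, choose $n$ with $|J|/2\le2\ell_n\le|J|$. If $J$ is short enough, then $n\ge j$. The corollary then gives a subinterval of $J$ that avoids $F_j$ and whose length is at least a fixed fraction of $|J|$. This fraction does not depend on $j$.

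There is thus an integer $M\ge3$, independent of $j$, such that every sufficiently short $M$-adic interval has one of its $M$ children disjoint from $F_j$. Counting the remaining intervals and taking the union over $j$ gives
$$\dim\{x\in[0,1]:\liminf_n|\rho_n(x)|>\epsilon\}\le\frac{\log(M-1)}{\log M}<1.$$
By Corollary 2.3, this set contains $\{x:\limsup_n\pi_n(x)\le p\}$ as soon as $\Psi(\epsilon)>p$. Letting $\epsilon\downarrow0$ along a sequence shows that $(0,1)\setminus G_f$ is a null set. ∎

*Proof of Proposition 1.3.* We have $G_f=(0,1)\cap\bigcap_jV_j$ for the open sets
$$V_j=\bigcup_{n\ge j}\{x:|\rho_n(x)|<2/j\}.$$
Lemma 4.1 applies to any interval $[z-\ell,z+\ell]$ with $\kappa=(2\|f\|_\infty+1)/\ell^2$. Since $h_n^{2-\xi}\to0$, every $V_j$ is dense. The first assertion follows from Baire's theorem.

Now let $f\in C^\alpha[0,1]$ and $0<s<\alpha(2-\xi)/(\xi(2-\alpha))$, so that $s<1$. Apply Corollary 4.2 with $\epsilon=1/j$. For large $n$ we have $w_n\le\ell_n\le w_n^s$. A given compact interval $I\subset[0,1]$ then contains at least $|I|/(4\ell_n)$ non-overlapping intervals of length $2\ell_n$. Each of these contains a closed interval of length $w_n$ lying in $V_j$. Let $K$ be the union of the smaller intervals, and let $\nu$ spread mass $\ell_n$ uniformly over each of them. Then $|I|/4\le\nu(K)\le1$.

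For an interval $J$ with $\ell_n\le|J|\le1$ we have $\nu(J)\le3|J|\le3|J|^s$. If $|J|<\ell_n$, then $\nu(J)\le2\ell_n\min(1,|J|/w_n)\le2|J|^s$. Hence $\mathcal H^s_\infty(K)\ge|I|/12$. So every $V_j$ is $s$-large, and Lemma 4.3 completes the proof. ∎
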